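# When Confounded Demonstrations Replace Exploration: A Dichotomy for Stable Linear-Gaussian POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls an unknown POMDP pays for every experiment it runs. Can it avoid paying by watching a demonstrator who acts on hidden information? We settle this question, at the level of regret rates, for stable linear-Gaussian POMDPs with quadratic cost, a nondegenerate disturbance, a stationary linear demonstrator, and a hidden state of unknown dimension. In this class demonstrations alone say nothing about the effect of actions, and interaction alone costs regret of order $\sqrt T$. Their joint value is decided by one linear equation. If it has a nonzero solution, the local minimax regret is $\sqrt T$ up to logarithms, even with infinitely many demonstrations. Otherwise, $N$ logged steps reduce it to $\min\{\sqrt T,1+T/N\}$. This rate is tight up to a polylogarithmic factor under a rank condition, and up to an arbitrarily small power of $T$ without it. Under the rank condition, Wiener–Hopf indices count the solutions. With one action and one observation, demonstrations then replace exploration exactly when a winding number is at least $-1$. With two or more action coordinates, an optimal demonstrator never improves the $\sqrt T$ rate of a learner who is not told that it is optimal.

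## 1 Introduction

A student driver can learn how a car responds by jerking the wheel, or by watching an instructor. Watching is cheaper, but the instructor reacts to things that the student does not notice. The effect of steering is then mixed up with the effect of whatever prompted it.

Gasse, Grasset, Gaudron and Oudeyer [1] formalised this situation in partially observable Markov decision processes (POMDPs). They asked whether a confounded log can be safely combined with online experience, and whether it improves performance. For finite POMDPs they showed that the log confines the causal model to a smaller set, and they proposed guiding exploration as a next step. A smaller set of models need not be faster to learn, however. So when does a confounded log change the *rate* of learning?

We answer this for stable linear-Gaussian POMDPs with quadratic cost. The setting is a demanding test, because the log leaves the causal effect of actions completely unrestricted. We assume no proxy, no instrument, no bound on the confounding and no bound on the hidden dimension. We make three contributions.

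1. We classify the local minimax regret of every instance in this class (Theorem 1). With a long log its exponent is either $0$ or $1/2$, and a linear equation decides which.
2. We give an efficient learner that attains the rates (Theorem 2). It is safe: its regret is $\sqrt T$ up to logarithms at worst, whatever the demonstrator does within the class.
3. Under a rank condition, we count the solutions of the equation by Wiener–Hopf indices (Theorem 3). We also determine the outcome for several natural demonstrators (Corollary 1).

The mechanism is that the disturbance has the same law in both regimes. A wrong causal model attributes part of the action to the disturbance. If the two agents respond to the disturbance differently, this error usually distorts the two regimes differently, and so it can be detected without experimenting.

## 2 Background

### 2.1 Notation

A *filter* is a series $F=\sum_{k\in\mathbb Z}F_kz^k$ with real matrix coefficients. It acts on sequences by $(Fx)_t=\sum_kF_kx_{t-k}$. Its adjoint is $F^*=\sum_kF_k^\top z^{-k}$, and $[F]_+=\sum_{k\ge0}F_kz^k$. It is *causal* if $F_k=0$ for $k<0$, and *strictly causal* if also $F_0=0$.

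A *rational filter* is the expansion on the unit circle of a rational function with no pole there. Its rank is its rank at all but finitely many points. With $|\cdot|$ the Euclidean or Frobenius norm, we write
$$\|F\|_r=\sum_kr^{|k|}|F_k|,\qquad \|F\|=\|F\|_1,\qquad |F|_2^2=\sum_k|F_k|^2 .$$

The cross-spectrum of two stationary processes is $\Phi_{xy}=\sum_k\mathbb E[x_ty_{t-k}^\top]z^k$. We use the classical spectral factorisation theorem [2]. Every rational spectrum equals $\Xi\Xi^*$ for a causal rational $\Xi$. If it is positive definite on the circle, it is uniquely $H\Sigma H^*$, with $H$ and $H^{-1}$ causal rational, $H_0=I$, and $\Sigma$ a constant positive definite matrix.

### 2.2 Linear-Gaussian POMDPs

The environment is
$$s_{t+1}=\mathsf As_t+\mathsf Ba_t+w_t,\qquad o_t=\mathsf Cs_t,\qquad a_t\in\mathbb R^m,\quad o_t\in\mathbb R^p .$$
The $w_t$ are i.i.d. centred Gaussian vectors, and $\mathsf A$ is stable, meaning that its spectral radius is below one. Sensor noise is part of the state, whose dimension is finite but unknown. The cost is $|o_t|^2+|a_t|^2$. Other positive definite weights reduce to this by a change of coordinates.

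By linearity,
$$o=Ga+v,\qquad G=z\mathsf C(I-z\mathsf A)^{-1}\mathsf B .$$
The strictly causal filter $G$ is the causal effect of actions. The *disturbance* $v$ is what would be observed under zero action. We assume that its spectrum $\Phi=H\Sigma H^*$ is positive definite on the circle. Thus $v=H\varepsilon$, with independent innovations $\varepsilon_t\sim N(0,\Sigma)$.

The privileged demonstrator plays $\bar a_t=\mathsf Ks_t$, with $\mathsf A+\mathsf B\mathsf K$ stable. The state may contain its random seeds, its stable linear memory, and advance information about $v$. Let $\Psi$ be the joint stationary spectrum of $(v,\bar a)$.

We call $M=(G,\Psi)$ an *instance*. For $1<r<2$ and $\eta>0$, the *ball* around $M$ consists of all instances with
$$\|G'-G\|_r+\|\Psi'-\Psi\|_r<\eta .$$
It contains instances of arbitrarily large hidden dimension.

## 3 Control as causal inference

### 3.1 The interventional regime

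The learner chooses $a_t$ from its offline data, its past actions, $o_0,\dots,o_t$ and private randomness. Its run starts at rest: $a_t=0$ and $\varepsilon_t=0$ for $t<0$. This is the usual initial condition that makes the Kalman filter stationary [3]. Its regret is
$$R_T=\mathbb E\sum_{t<T}\big(|o_t|^2+|a_t|^2\big)-TJ,$$
where $J$ is the optimal long-run average cost of an unprivileged agent who knows the instance.

The optimal policy has a classical form [4]. Factor $I+G^*G=\Lambda^*\Lambda$, with $\Lambda^{\pm1}$ causal rational, and set
$$U=-\Lambda^{-1}[\Lambda^{-*}G^*H]_+,\qquad X=H+GU,\qquad Q=UH^{-1}.\tag{1}$$
Then $U+G^*X=\Lambda^*\big(\Lambda^{-*}G^*H-[\Lambda^{-*}G^*H]_+\big)$ has only negative powers. Hence
$$[U+G^*X]_+=0,\qquad \big[\big((I+G^*G)Q+G^*\big)\Phi\big]_+=0.\tag{2}$$
The optimal action is $a^\star=Qv=U\varepsilon$, and regret measures the distance to it.

**Lemma 1.** *For every instance and every $r>1$ close enough to $1$, the following hold on all sufficiently small balls.*

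1. *$H^{\pm1}$, $\Sigma^{\pm1}$, $U$ and $Q$ are smooth functions of $(G,\Psi)$ in the norm $\|\cdot\|_r$. They and their first two derivatives are bounded.*
2. *With $D_T=\mathbb E\sum_{t<T}|a_t-a_t^\star|^2$, every learner satisfies $\tfrac12D_T-C\le R_T\le C(D_T+1)$.*

*Proof.* See Appendix A.1. ∎

> **Guiding example.** Wind pushes a car sideways. Its offset is $o_t=a_{t-1}+v_t$, with $v_t=\varepsilon_t+h\varepsilon_{t-1}$, $|h|<1$ and $\Sigma=1$. Here $G=z$ and $U=-h/2$. The best unprivileged driver cancels half of the predictable part of the next gust.

### 3.2 The observational regime

The *log* consists of $N$ consecutive pairs $(\bar o_t,\bar a_t)$ from the demonstrator's stationary regime. It is independent of the noise in the learner's run. The value $N=\infty$ means that its law is revealed.

**Proposition 1.** *Every strictly causal rational $G$, paired with any rational spectrum $\Psi$ whose block $\Phi$ is positive definite on the circle, is an instance. Consequently, the law of any log is compatible with every such $G$, provided that the spectrum of $(\bar o,\bar a)$ is positive definite on the circle. In general it is compatible with all rational $G'$ near the true $G$.*

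*Proof.* By spectral factorisation, $(v,\bar a)$ is a linear readout of a stable autonomous system driven by white noise. Adjoin a stable realisation of $G$ driven by $a$, and let the demonstrator read $\bar a$ from the state. The closed loop is block triangular, hence stable.

For a candidate $G'$, take $v'=\bar o-G'\bar a$. The spectrum of $v'$ is positive definite in both stated cases. The instance formed by $G'$ and the spectrum of $(v',\bar a)$ produces the same log. ∎

Thus every direction of error in $G$ is invisible in the log. What the log does determine is the disturbance spectrum that must accompany each candidate $G'$.

> **Guiding example.** An instructor sees the trees bend ahead and steers by $\bar a_t=-\frac h2\varepsilon_t+b_1\varepsilon_{t+1}+b_2\varepsilon_{t+2}$, possibly plus independent noise. The noiseless choice $b_1=-\frac12$, $b_2=0$ is optimal. With a noisy instructor, the log would look the same if steering had any other effect and the wind were suitably different.

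## 4 Combining observational and interventional data

### 4.1 Problem statement

For a ball $\mathcal B$ around $M$, the local minimax regret is
$$\mathcal R(T,N)=\inf_{\text{learner}}\ \sup_{M'\in\mathcal B}R_T(M').$$
As in [1], the learner is told nothing about the demonstrator's objective. We want the order of $\mathcal R(T,N)$ for small balls.

### 4.2 The contrast between the regimes

Define the *contrast*, an $m\times p$ rational filter, by
$$W=\Phi_{\bar av}-Q\Phi .$$
It compares the demonstrator's response to the disturbance with that of the optimal unprivileged policy.

Suppose that the learner plays $a^\star$ but believes that the causal effect is $G-\Delta$. Its residuals are $v+\Delta\bar a$ in the log and $v+\Delta a^\star$ online. To first order in $\Delta$, their spectra differ by
$$\mathcal L_W\Delta=\Delta W+(\Delta W)^*.$$
We call $\Delta$ *blind* if it is a strictly causal rational $p\times m$ filter with $\mathcal L_W\Delta=0$. The blind filters form a real vector space $\mathcal N$. We call the instance *regular* if $W$ has rank $m$ at every point of the unit circle. Finally, let
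$$\sigma_L(W)=\min\Big\{|\mathcal L_W\Delta|_2:\ \Delta=\sum_{k=1}^L\Delta_kz^k,\ |\Delta|_2=1\Big\}.$$

### 4.3 The augmented learner

The learner has two parameters, an integer $L$ and a number $\lambda\ge L$. Put $n_0=\lceil\lambda^\gamma\rceil$, where $\gamma$ is an absolute constant fixed in Appendix A.2.

For a time interval $I$, the empirical spectrum $S_I(x,y)$ has $k$-th coefficient
$$\frac1{|I|}\sum_{t\in I}x_ty_{t-k}^\top\quad(0\le k\le2L),\qquad \frac1{|I|}\sum_{t\in I}x_{t+k}y_t^\top\quad(-2L\le k<0).$$
Its other coefficients vanish. The learner keeps $N'=\min\{N,T\}$ logged steps, which it simulates if $N=\infty$. We write $\bar S$ for the empirical spectrum over the second half of these steps. Given an estimate $\hat G$, the residuals are $\hat v=o-\hat Ga$ online and $\tilde v=\bar o-\hat G\bar a$ in the log.

**Planning.** Given $(\hat G,\hat\Phi)$, find the causal $\hat Q$ of degree at most $L$ for which coefficients $0,\dots,L$ of $\big((I+\hat G^*\hat G)\hat Q+\hat G^*\big)\hat\Phi$ vanish. Take $\hat Q=0$ if this linear system is singular. Play the projection of $(\hat Q\hat v)_t$ onto the ball of radius $\lambda$.

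**Learning.**

1. *Probe.* For $n=n_0$ steps, play independent random signs in every coordinate. Set $\hat G_k=n^{-1}\sum_{t<n}o_ta_{t-k}^\top$ for $1\le k\le L$.
2. *Test.* If $N\ge\sqrt T$, set $\hat\Phi=\bar S(\tilde v,\tilde v)$, compute $\hat Q$, and put $\hat W=\bar S(\bar a,\tilde v)-\hat Q\hat\Phi$. The test passes if $N\ge\sqrt T$ and $\sigma_L(\hat W)\ge1/\lambda$.
3. *If it fails,* keep probing until $n=\lceil\sqrt T\rceil$. Recompute $\hat G$, set $\hat\Phi=S_{[0,n)}(\hat v,\hat v)$, and follow the resulting plan until the end.
4. *If it passes,* never probe again. Follow the current plan on consecutive blocks $I_j$ of lengths $n_j=2^jn_0$, $j\ge1$. After each block, find the strictly causal $\hat\Delta$ of degree at most $L$ that minimises
$$\big|\mathcal L_{\hat W}\hat\Delta-\big(\bar S(\tilde v,\tilde v)-S_{I_j}(\hat v,\hat v)\big)\big|_2 .$$
Replace $\hat G$ by $\hat G+\hat\Delta$, recompute $\hat\Phi=\bar S(\tilde v,\tilde v)$, and plan again. The filter $\hat W$ stays fixed.

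Every step is linear algebra in $O(mpL)$ unknowns.

### 4.4 Theoretical guarantees

Put $\varphi(T,N)=\min\{\sqrt T,\,1+T/N\}$.

**Theorem 1 (dichotomy).** *Let $M$ be any instance and let $r>1$ be close enough to $1$. For every sufficiently small ball around $M$, the following hold for all $T\ge2$ and $0\le N\le\infty$. The constants $c,C>0$ do not depend on $T$ or $N$, and $c_1$ is absolute.*

1. *If $\mathcal N\ne\{0\}$, then*
$$c\sqrt T-C\ \le\ \mathcal R(T,N)\ \le\ C(\log T)^{c_1}\sqrt T .$$
2. *If $\mathcal N=\{0\}$ and $M$ is regular, then*
$$c\,\varphi(T,N)-C\ \le\ \mathcal R(T,N)\ \le\ C(\log T)^{c_1}\varphi(T,N).$$
3. *If $\mathcal N=\{0\}$ and $M$ is not regular, the bounds in 2 hold with $T^\epsilon$ in place of $(\log T)^{c_1}$. Here $\epsilon>0$ is any fixed number, and the radius of the ball depends on it.*

*Proof.* See Appendix A.3 for the upper bounds and A.4 for the lower bounds. ∎

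Taking $N=0$ shows that interaction alone always costs $\sqrt T$. In case 2, a log as long as the run makes the regret polylogarithmic. The upper bounds come from the following guarantee.

**Theorem 2 (safety and efficiency).** *Fix a ball as in Lemma 1, and let $\lambda\ge L\ge\log T/\log r$. There is an absolute constant $c_2$ such that, on every instance of the ball and for every $N$, the augmented learner satisfies*
$$R_T\le C\lambda^{c_2}\sqrt T .$$
*If the instance has $\sigma_L(W)\ge2/\lambda$, it also satisfies $R_T\le C\lambda^{c_2}(1+T/N)$.*

*Proof.* See Appendix A.2. ∎

The choice $L=\lambda=\lceil\log^2T\rceil$ needs no knowledge of the instance, and it attains the upper bounds in cases 1 and 2.

We next compute $\mathcal N$. A regular contrast has a Wiener–Hopf factorisation
$$W=W_+\operatorname{diag}(z^{\kappa_1},\dots,z^{\kappa_m})\,W_- .\tag{3}$$
Here $W_+^{\pm1}$ are causal rational, and the rational $m\times p$ filter $W_-$ is finite and of rank $m$ on $|z|\ge1$, including at infinity. The integers $\kappa_i$ are the *partial indices*.

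**Theorem 3 (index formula).** *For a regular instance,*
$$\dim\mathcal N=\sum_i(-1-\kappa_i)_++\sum_{i<j}(-1-\kappa_i-\kappa_j)_+ .$$
*So $\mathcal N=\{0\}$ exactly when every $\kappa_i\ge-1$ and at most one equals $-1$. For $m=p=1$, this says that the winding number of $W$ around the origin is at least $-1$.*

*Proof.* See Appendix A.5. ∎

Call the demonstrator *rational* if no correction $\bar a\mapsto\bar a+Yv$ with $Y$ causal lowers its average cost. The optimal state-feedback controller is rational, since it can compute the past of $v$.

**Corollary 1 (whom to watch).**

1. *Suppose that $W$ has rank $m$. Then $\mathcal N=\{0\}$ if $\bar a_t$ is uncorrelated with all future innovations. For $m=1$, it suffices that $\bar a_t$ be uncorrelated with $\varepsilon_{t+k}$ for $k\ge2$.*
2. *If $W$ has rank below $m$, and in particular if $m>p$, then $\mathcal N\ne\{0\}$.*
3. *If $m\ge2$ and the demonstrator is rational, then $\mathcal N\ne\{0\}$.*

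*Proof.* For 1, write $W=PH^*$ with $P=\Phi_{\bar a\varepsilon}-U\Sigma$. If $\Delta$ is blind, then $Z=H^{-1}\Delta P$ satisfies $Z+Z^*=0$. In the first case $Z$ is strictly causal, so $Z=0$. In the second case $Z$ is causal, so it is a constant antisymmetric matrix. Its rank is at most one, so again $Z=0$. Since $P$ has rank $m$, we get $\Delta=0$.

For 2, take a nonzero polynomial row $q$ with $qW=0$ and a constant column $x\ne0$. Then $zxq$ is blind.

For 3, first-order optimality gives $[(I+G^*G)\Phi_{\bar av}+G^*\Phi]_+=0$. Subtracting (2) gives $[\Lambda^*\Lambda W]_+=0$, so $\Lambda W$ has only negative powers. For any constant antisymmetric matrix $A$, the filter $\Delta=(\Lambda W)^*A\Lambda$ is strictly causal. It is blind because $\Delta W=(\Lambda W)^*A(\Lambda W)$. If $W\ne0$, some $A$ makes it nonzero. If $W=0$, use part 2. ∎

> **Guiding example.** The contrast is $W=z^{-2}(b_2+b_1z)H^*$. If $|b_2|<|b_1|$, its winding number is $-1$, and a long log gives polylogarithmic regret. If $|b_2|\ge|b_1|$ and $b_2\ne0$, then $z(1-z^2)H/(b_2+b_1z)$ is blind, and no log improves on $\sqrt T$.
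>
> The optimal instructor is therefore worth watching. Now take two independent cars, each with an optimal instructor, and let one learner control both without knowing that they are independent. The indices are $(-1,-1)$. An antisymmetric coupling between the cars is blind, and the local minimax regret returns to $\sqrt T$.

## 5 Related work

The problem is that of Gasse et al. [1], whose guarantee is a restriction of the model class. Zhang and Bareinboim [5] use causal bounds from confounded data to reduce exploration in bandits and treatment regimes. Tennenholtz et al. [6] extract linear constraints from confounded logs, which lower the dimension in a $\sqrt T$ bound for linear bandits. Proximal methods [7, 8] identify policy values from the log alone under assumptions on proxies, whereas in our class the log never identifies $G$. We know of no earlier necessary and sufficient condition for confounded data to change the regret exponent in a POMDP.

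Without a log, regret $\sqrt T$ up to logarithms is attainable in partially observed linear control [9], and it is necessary in general [3]. Logarithmic regret is known when the comparator is persistently exciting [10], and under structural knowledge or hints [11, 12]. Liu [13] locates the boundary between the two rates for structured state-feedback problems. Here the side information is a confounded log, and the hidden dimension is unrestricted.

Several of our tools are borrowed. Acting on estimated disturbances follows [4, 9]. Our lower bound uses the principle of [3, 11, 14] that information about directions invisible to the optimal policy must be paid for in regret. Identification by comparing regimes appears in work on switching between unprivileged regulators [15] and on heteroskedasticity [16]. Counting the solutions of a Riemann–Hilbert problem by partial indices is classical [17], and Onatski [18] used a winding number to decide determinacy in rational expectations models. Our contribution is the reduction of the value of a confounded log to such a problem, with matching regret bounds.

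## 6 Discussions

For stable linear-Gaussian POMDPs, both questions of [1] have precise answers. A confounded log can always be used safely, in the sense of rates. It lowers the regret exponent exactly when there is no blind direction. Skill is a poor guide to this, since a rational demonstrator with several action coordinates always leaves one.

The results have limits. They do not cover finite or nonlinear POMDPs. The lower bounds are worst-case statements over arbitrarily small balls. They rely on Gaussian noise, and on the learner not knowing that the demonstrator is optimal. We have not determined whether $T^\epsilon$ in case 3 can be replaced by a polylogarithm.

A natural extension is to several demonstrators. Their logs can be compared with one another at second order, so the answer need not be given by the intersection of their blind spaces.

## A Appendix

### A.1 Proof of Lemma 1

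Choose $r$ so that $G$, $\Psi$, $H^{\pm1}$ and $\Lambda^{\pm1}$ have finite norm $\|\cdot\|_r$. This norm is submultiplicative, and $[\cdot]_+$ is bounded for it.

Consider the map $(E,S)\mapsto(I+E)S(I+E)^*$ from strictly causal filters and symmetric matrices to self-adjoint filters. Its derivative at $(0,\Sigma)$ is $(E,S)\mapsto E\Sigma+S+\Sigma E^*$, which is invertible. By the inverse function theorem, $H^{-1}\Phi'H^{-*}=(I+E)S(I+E)^*$ for $\Phi'$ near $\Phi$, with $(E,S)$ smooth in $\Phi'$. The factors of $\Phi'$ are then $H(I+E)$ and $S$. The same argument applies to $\Lambda$, and (1) gives part 1.

For part 2, we may assume $D_T<\infty$, since otherwise the regret is infinite. Let $d_t=a_t-a_t^\star$ for $0\le t<T$ and $d_t=0$ otherwise, and let $o^\star=X\varepsilon$. For $t<T$ we have $o_t=o_t^\star+(Gd)_t$.

By (2), $(a^\star+G^*o^\star)_t$ involves only innovations after time $t$. It is therefore uncorrelated with $d_t$. Expanding the squares, the learner's expected cost exceeds that of $a^\star$ by
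$$D_T+\mathbb E\sum_{t<T}|(Gd)_t|^2-2\,\mathbb E\sum_{t\ge T}(Gd)_t^\top o_t^\star .$$
The middle term lies between $0$ and $CD_T$. The last term has absolute value at most
$$C\sum_{s<T}r^{s-T}(\mathbb E|d_s|^2)^{1/2}\le\tfrac12D_T+C .$$
Finally, the expected cost of $a^\star$ is $TJ_0+O(1)$, where $J_0$ is its stationary cost. The lower bound just obtained shows that $J_0=J$. ∎

### A.2 Proof of Theorem 2

All actions have norm at most $\max\{\lambda,\sqrt m\}$, so $R_T\le C\lambda^2T$. This proves the theorem when $T$ is bounded or $n_0>\sqrt T$. Assume from now on that $T$ is large and $n_0\le\sqrt T$. Note that $\lambda\ge\log T$.

Write $x\lesssim y$ if $x\le C\lambda^{c_0}y$, where $c_0$ is absolute and does not depend on $\gamma$. Write $\tilde O(y)$ for a filter $F$ with $\|F\|\lesssim y$. The filters attached to the instance have tails beyond lag $L$ of norm at most $Cr^{-L}\le C/T$. When $N\ge\sqrt T$, put $\nu=N'^{-1/2}\le n_0^{-1/2}$.

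**A good event.** Consider the following processes and intervals:

- $y=(o,a)$ under uninterrupted probing, on $[0,n_0)$ and $[0,\lceil\sqrt T\rceil)$;
- $y=(v,a^\star)$, on the complete blocks $I_j$;
- $y=(\bar o,\bar a)$, on the interval that defines $\bar S$, if $N\ge\sqrt T$.

None of them depends on the learner's decisions. For $0\le i,j\le3L$, each entry of $|I|^{-1}\sum_{t\in I}y_{t-i}y_{t-j}^\top$ is a quadratic form in independent standard Gaussians and signs. Its matrix $A$ has $|A|_{\rm op}\le C/|I|$ and $|A|\le C|I|^{-1/2}$. Its mean is within $C\lambda/|I|$ of the stationary covariance.

The Hanson–Wright inequality [19] bounds the probability of a deviation $u$ from the mean by $2\exp(-c\min\{u^2/|A|^2,u/|A|_{\rm op}\})$. A union bound gives an event $\mathcal E$ of probability at least $1-T^{-4}$ with two properties. All these entries are within $C\lambda|I|^{-1/2}$ of the stationary covariances, and $|v_t|\le C\sqrt{\log T}$ for $t<T$.

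By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $\lesssim1$ to $D_T$. We work on $\mathcal E$ from here on. By bilinearity and the tail bound,
$$S_I(Py,P'y)=P\Phi_{yy}P'^*+\tilde O(|I|^{-1/2})\tag{4}$$
for all causal $P,P'$ of degree at most $L$ and norm $\lesssim1$, even if they depend on the data.

**Planning.** Suppose that $\|\hat G-G\|+\|\hat\Phi-\Phi\|\le\delta$, where $\delta\ge1/T$ is below a small constant. The linear system for $\hat Q$ has the quadratic form
$$Y\mapsto\int\operatorname{tr}\big(Y^*(I+\hat G^*\hat G)Y\hat\Phi\big)\ \ge\ c|Y|_2^2 ,$$
where the integral is the average over the circle. By (2), the truncation of $Q$ solves this system up to an error $C\delta$. Hence $\|\hat Q-Q\|\lesssim\delta$.

Since $\hat v-v=(G-\hat G)a$ and all actions are bounded by $\lambda$, we have $|\hat v_t-v_t|\le\lambda\delta$. So $|(\hat Q\hat v)_t-a_t^\star|\lesssim\delta$. The projection is nonexpansive and fixes $a_t^\star$, because $|a_t^\star|\le C\sqrt{\log T}\le\lambda$. Therefore, whenever this plan is in use,
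$$|d_t|=|a_t-a_t^\star|\lesssim\delta .\tag{5}$$

**Probing and testing.** Under probing $\Phi_{oa}=G$, so $n$ steps give $\hat G=G+\tilde O(n^{-1/2})$. By (4), $S_{[0,n)}(\hat v,\hat v)=\Phi+\tilde O(n^{-1/2})$. If the test fails, (5) gives
$$D_T\lesssim\sqrt T+T\cdot T^{-1/2}\lesssim\sqrt T .$$

If $N\ge\sqrt T$, then (4) and the planning bound give $\hat W=W+\tilde O(n_0^{-1/2})$. We have $|\sigma_L(\hat W)-\sigma_L(W)|\le2\|\hat W-W\|$. So, for large $\gamma$, the test passes whenever $\sigma_L(W)\ge2/\lambda$. If $N<\sqrt T$, the second bound of the theorem follows from the first. It remains to show that $D_T\lesssim1+T/N$ whenever the test passes.

**One update.** In block $j$, put $\Delta=G-\hat G$ and $e_j=\|\Delta\|$, and let $\Delta'$ be the truncation of $\Delta$ to degree $L$. Assume that $e_j+\nu$ is below a sufficiently small multiple of a fixed negative power of $\lambda$.

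In the log, $\tilde v=v+\Delta\bar a$. By (4),
$$\bar S(\tilde v,\tilde v)=\Phi+\Delta\Phi_{\bar av}+(\Delta\Phi_{\bar av})^*+\tilde O(e_j^2+\nu).\tag{6}$$
In particular $\hat\Phi=\Phi+\tilde O(e_j+\nu)$. By (5), $|d_t|\lesssim e_j+\nu$ throughout $I_j$.

Online, write $\hat v=v+\Delta'a^\star+u$, where $u=\Delta'd+(\Delta-\Delta')a$. We always have $|u_t|\lesssim1$ and $|\hat v_t|\lesssim1$. When $[t-L,t]\subset I_j$, we have $|u_t|\lesssim e_j(e_j+\nu)+1/T$. Only $O(L)$ terms of each average involve other times. So (4) gives
$$S_{I_j}(\hat v,\hat v)=\Phi+\Delta Q\Phi+(\Delta Q\Phi)^*+\tilde O(e_j^2+\nu+n_j^{-1/2}).\tag{7}$$

The difference of (6) and (7) is
$$\mathcal L_{\hat W}\Delta'+\tilde O\big(e_j^2+e_jn_0^{-1/2}+\nu+n_j^{-1/2}\big).$$
Since $\sigma_L(\hat W)\ge1/\lambda$, least squares recovers $\Delta'$ up to an error of the same order.

**Iteration.** There is thus a number $K=C\lambda^{c_0}\ge\lambda$ such that $e_1\le Kn_0^{-1/2}$ and, whenever $e_j+\nu\le1/K$,
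$$e_{j+1}\le K\big(e_j^2+e_jn_0^{-1/2}+\nu+n_j^{-1/2}\big).$$
Take $\gamma\ge4c_0+1$. For large $T$ we then have $K(8K+1)n_0^{-1/2}\le1/4$.

We claim that $e_j\le4K(\nu+n_j^{-1/2})$ for all $j$. This holds for $j=1$. If it holds for $j$, then $e_j\le8Kn_0^{-1/2}$, so the recursion applies and gives
$$e_{j+1}\le\tfrac14e_j+K(\nu+n_j^{-1/2})\le2K(\nu+n_j^{-1/2})\le4K(\nu+n_{j+1}^{-1/2}).$$
Summing the square of (5) over the $O(\log T)$ blocks gives $D_T\lesssim n_0+T\nu^2+\log T$. Since $T\nu^2\le1+T/N$, Lemma 1 finishes the proof. ∎

### A.3 Upper bounds in Theorem 1

**Lemma 2.** *Suppose that $\mathcal N=\{0\}$. Let $1\le\rho<r$ be such that $W$ has rank $m$ everywhere on $|z|=\rho$. Then there is $c>0$ such that $\sigma_L(W')\ge c\rho^{-2L}$ for all large $L$ and all $W'$ sufficiently close to $W$ in $\|\cdot\|_r$.*

*Proof.* Write $|F|_{2,\rho}^2=\sum_k\rho^{2|k|}|F_k|^2$, and work in the Hilbert space of strictly causal $\Delta$ with this norm. Let $Y=\Delta W$, and let $Y_{\le0}$ be its part with nonpositive powers.

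Parseval's identity on $|z|=\rho$ and the rank assumption give $c|\Delta|_{2,\rho}\le|Y|_{2,\rho}$. Since $Y_k=(\mathcal L_W\Delta)_k-Y_{-k}^\top$, it follows that
$$c|\Delta|_{2,\rho}\le|\mathcal L_W\Delta|_{2,\rho}+2|Y_{\le0}|_{2,\rho}.\tag{8}$$

As $W$ is rational, there are constant matrices with $W_{-k}=\mathsf C'\mathsf A'^{\,k-1}\mathsf B'$ for $k\ge1$. Then, for $k\ge0$,
$$Y_{-k}=\Big(\sum_{j\ge1}\Delta_j\mathsf C'\mathsf A'^{\,j-1}\Big)\mathsf A'^{\,k}\mathsf B' .$$
So the bounded map $\Delta\mapsto Y_{\le0}$ has finite rank, and its values are rational.

The operator $\mathcal L_W$ is injective on our Hilbert space. Indeed, if $\mathcal L_W\Delta=0$, then the positive part of $Y$ is determined by $Y_{\le0}$, so $Y$ is rational. Since $W$ has a rational right inverse, $\Delta$ is a rational function. Being causal and square summable, it has no pole in the closed unit disc. Thus $\Delta\in\mathcal N=\{0\}$.

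It is also bounded below. Otherwise, take unit vectors whose images tend to zero, and pass to a subsequence along which $Y_{\le0}$ converges. By (8) this subsequence is Cauchy, and its limit is a unit vector in the kernel.

Hence $|\mathcal L_W\Delta|_{2,\rho}\ge2c|\Delta|_{2,\rho}$ for some new $c>0$. The same bound holds for nearby $W'$, with $c$ in place of $2c$. If $\Delta$ has degree at most $L$, separating the lags up to $2L$ from the others gives
$$c|\Delta|_{2,\rho}\le\rho^{2L}|\mathcal L_{W'}\Delta|_2+C(\rho/r)^L|\Delta|_{2,\rho}.$$
For large $L$ the last term can be absorbed. Finally, $|\Delta|_2\le|\Delta|_{2,\rho}$. ∎

By Lemma 1, $W$ depends continuously on the instance. In cases 1 and 2, apply Theorem 2 with $L=\lambda=\lceil\log^2T\rceil$. In case 2, Lemma 2 with $\rho=1$ gives $\sigma_L(W')\ge2/\lambda$ on a small ball, for large $T$.

In case 3, take $L=\lceil\log T/\log r\rceil$ and $\lambda=\max\{L,T^{\epsilon/c_2}\}$. By Corollary 1, $W$ has rank $m$, so it loses rank on only finitely many circles. Choose an admissible $\rho>1$ so close to $1$ that $\rho^{2L}=o(\lambda)$. Lemma 2 again gives $\sigma_L(W')\ge2/\lambda$ on a small ball, for large $T$. Bounded values of $T$ are absorbed in $C$. ∎

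### A.4 Lower bounds in Theorem 1

We prove two bounds together:

- **(A)** $\mathcal R(T,N)\ge c\sqrt T-C$ for every $N$, if $\mathcal N\ne\{0\}$;
- **(B)** $\mathcal R(T,N)\ge c\min\{\sqrt T,T/N\}-C$ for every instance.

For (A), fix a nonzero blind $\Delta$, and take $r$ close enough to $1$ that $\|\Delta\|_r<\infty$. For (B), fix any nonzero strictly causal polynomial $\Delta$. We may assume that $T$ is large, and in (B) that $N<\infty$.

**Step 1: a convenient centre.** We first find an instance in the ball that has the same $G$ and $W$ and satisfies
$$\Psi\succ0\ \text{on the circle},\qquad [\Delta^*X]_+\ne0.\tag{9}$$

For fixed $G$, formula (1) makes $X$ a linear function $X(H)$. As $k\to\infty$, the projection in (1) changes $z^k\Lambda^{-*}G^*$ by $o(1)$ in $|\cdot|_2$. Hence $X(z^kI)=z^k(I+GG^*)^{-1}+o(1)$, and
$$\big|[\Delta^*X(z^kI)]_+\big|_2\longrightarrow\big|\Delta^*(I+GG^*)^{-1}\big|_2>0 .$$
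Fix $k\ge1$ for which the left side is nonzero. Then $H'=H+tz^kI$ satisfies the second condition in (9) for all small $t\ne0$.

Give $\Psi'$ the blocks
$$\Phi'=H'\Sigma H'^*,\qquad \Phi'_{\bar av}=W+Q'\Phi',\qquad \Phi'_{\bar a\bar a}=\Phi_{\bar a\bar a}+sI ,$$
where $Q'$ is optimal for $(G,H')$. Choose $s>0$ small, and then $t$ much smaller. Then $\Psi'\succ0$, and by Proposition 1 we obtain an instance in the ball with contrast $W$. Call it $M_0$ and drop the primes.

**Step 2: alternatives.** For small $\theta>0$, put
$$G_\theta=G+\theta\Delta,\qquad \tilde H_\theta=H-\theta\Delta U .$$
We define instances $M_\theta=(G_\theta,\Psi_\theta)$ in the ball whose spectral factors satisfy
$$H_\theta=\tilde H_\theta+O(\theta^2),\qquad\Sigma_\theta=\Sigma+O(\theta^2).\tag{10}$$

For (A), let $\Psi_\theta$ be the spectrum of $(v-\theta\Delta\bar a,\ \bar a)$. The log has exactly the same law as under $M_0$. Since $U\Sigma H^*=Q\Phi$,
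$$\Phi_\theta-\tilde H_\theta\Sigma\tilde H_\theta^*=-\theta\,\mathcal L_W\Delta+O(\theta^2)=O(\theta^2).$$
Smoothness of the factorisation gives (10).

For (B), let $\Psi_\theta$ be the spectrum of $(\tilde H_\theta H^{-1}v,\ \bar a)$. Then (10) holds with no error. The spectrum of the log is uniformly positive definite by (9), and it changes by $O(\theta)$. So the two covariance matrices of the log have generalised eigenvalues $1+O(\theta)$.

The Kullback–Leibler divergence between the logs is therefore $K_{\log}=0$ in (A), and $K_{\log}\le CN\theta^2$ in (B).

**Step 3: information.** Fix a learner. Let $P_0$ and $P_\theta$ be the laws of the log and the online trajectory under the two instances. Write $|x|_T^2=\sum_{t<T}|x_t|^2$. Under $P_0$, with $d=a-U\varepsilon$,
$$o-G_\theta a=\tilde H_\theta\varepsilon-\theta\Delta d.\tag{11}$$
In each model, $o_t$ is Gaussian given the past. By (11), the two conditional means differ by
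$$\big((H_\theta^{-1}\tilde H_\theta-I)\varepsilon-\theta H_\theta^{-1}\Delta d\big)_t .$$
The covariances differ by $O(\theta^2)$, and the learner's action kernels are the same. The chain rule and (10) give
$$\mathrm{KL}(P_0\|P_\theta)\le K_{\log}+C\big(T\theta^4+\theta^2\,\mathbb E_0|d|_T^2\big).\tag{12}$$

**Step 4: the optimal policies differ.** By Lemma 1, $U_\theta=U-\theta V+O(\theta^2)$ for a causal filter $V$. By (10),
$$X_\theta=H_\theta+G_\theta U_\theta=X-\theta GV+O(\theta^2).$$
The first-order term of $[U_\theta+G_\theta^*X_\theta]_+=0$ is
$$[(I+G^*G)V]_+=[\Delta^*X]_+ .$$
So $V\ne0$ by (9).

Define the statistic $d^\theta=a-Q_\theta(o-G_\theta a)$. Under $P_\theta$ it is the deviation from the optimal action. Under $P_0$, (10) and (11) give
$$d^\theta=\big(\theta V+O(\theta^2)\big)\varepsilon+(I+\theta Q_\theta\Delta)d.\tag{13}$$
By the law of large numbers, $|V\varepsilon|_T/\sqrt T$ converges in probability to some $\beta>0$.

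**Step 5: conclusion.** Take $\theta^2=b/\sqrt T$ in (A), and $\theta^2=b/\max\{N,\sqrt T\}$ in (B), where $b>0$ is a small constant. Let $b'>0$ be another small constant.

Suppose that $\mathbb E_0|d|_T^2\le b'\theta^2T$. By (13) and Markov's inequality, the event $|d^\theta|_T\ge\beta\theta\sqrt T/2$ has $P_0$-probability at least $3/4$ for large $T$. By (12), the divergence is at most $1/8$ when $b$ is small. Pinsker's inequality then gives this event $P_\theta$-probability at least $1/2$. Hence $\mathbb E_\theta|d^\theta|_T^2\ge\beta^2\theta^2T/8$.

In either case, one of the two instances has $D_T\ge c\theta^2T$. Lemma 1 gives (A) and (B). ∎

### A.5 Proof of Theorem 3

We first construct (3) with real factors. Write $W=P/(q_{\rm in}q_{\rm out})$, where $P$ is a polynomial matrix and the scalar polynomials $q_{\rm in}$, $q_{\rm out}$ have their zeros inside and outside the circle respectively.

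The Smith form [20] gives $P=E_1[D_{\rm out}D_{\rm in},\,0]E_2$, with $E_1,E_2$ unimodular and the diagonal factors split in the same way. Regularity excludes zeros on the circle. Row reduction [20] gives
$$[D_{\rm in},0]E_2=E_3\operatorname{diag}(z^{k_i})P_- ,$$
where $E_3$ is unimodular and $P_-$ is a polynomial in $1/z$ of rank $m$ at infinity. It has rank $m$ on the rest of $|z|\ge1$ because the left side does. Take
$$W_+=\frac{E_1D_{\rm out}E_3}{q_{\rm out}},\qquad W_-=\frac{z^{\deg q_{\rm in}}P_-}{q_{\rm in}},\qquad \kappa_i=k_i-\deg q_{\rm in}.$$

Now fix any factorisation (3), and write $D=\operatorname{diag}(z^{\kappa_i})$. The maximal minors of $W_-$ have no common zero on $|z|\ge1$, including infinity. By Bézout's identity, $W_-$ has a rational right inverse $W_-^\sharp$ with no pole there.

Let $\Delta$ be blind, and put $\Pi=I-W_-^\sharp W_-$. Since $W\Pi=0$, multiplying $\mathcal L_W\Delta=0$ on the right by $\Pi$ gives $W^*\Delta^*\Pi=0$. As $W^*$ has full column rank, $\Delta^*\Pi=0$. Consequently
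$$\Delta=W_-^*YW_+^{-1},\qquad Y=(W_-^\sharp)^*\Delta W_+ ,$$
where $Y$ is a strictly causal rational $m\times m$ filter. For any $\Delta$ of this form,
$$\mathcal L_W\Delta=W_-^*\big(YD+(YD)^*\big)W_- .$$
So $\mathcal N$ is isomorphic to the space of such $Y$ that satisfy
$$z^{\kappa_j}Y_{ij}=-z^{-\kappa_i}Y_{ji}^*\qquad\text{for all }i\le j .$$

The left side has exponents at least $1+\kappa_j$, and the right side has exponents at most $-1-\kappa_i$. For $i<j$, the common value is an arbitrary Laurent polynomial with exponents in this range. This gives $(-1-\kappa_i-\kappa_j)_+$ dimensions. For $i=j$, its coefficients must also be odd under $k\mapsto-k$, which leaves $(-1-\kappa_i)_+$ dimensions.

When $m=p=1$, the factors $W_\pm$ have winding number zero, so $\kappa_1$ is the winding number of $W$. ∎
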